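# Gradient Flow Stalls a Softmax Head Exponentially Long When the QK-spectrum Is Spread: Exact Asymptotics for Gaussian Tokens with Recency

Claude

*Autonomous unpublished manuscript*

## Abstract

Attention entropy collapse is known to accompany plateaus of the training loss. Bao, Hataya and Karakida argued that a concentrated query-key (QK) eigenspectrum prevents the collapse and improves prediction. We prove quantitative forms of both claims for a single next-token head with the exact softmax and no positional encoding.

Our main result concerns population gradient flow with a fixed read-out. The data are Gaussian sequences of fixed length in which, roughly, recent tokens are more similar to the query and more predictive, but attending only to the last token is suboptimal. The initial QK matrix has a large Frobenius norm, a moderate trace and a small operator norm, which requires a polynomially large dimension. Training then deepens the collapse until the head just copies the last token. The head escapes at time $(C+o(1))\,s_0e^{\theta^2s_0^2/2}$, where $s_0^2$ is an initial logit variance and $C,\theta$ are explicit.

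For a noisy random walk of length $T$, we also show that the excess risk of a QK matrix $W$ under the best read-out is of order $\min\{1,(\operatorname{tr}W-\tau_*)^2+T\|W\|_F^2\}$, for an explicit $\tau_*$. On this model in high dimension, with a suitable read-out, a small initialization learns the Kalman filter up to a vanishing error. Spectral regularization approaches it from any initialization in logarithmic time.

## 1 Introduction

Self-attention has two well-known failure modes. In rank collapse, the tokens become indistinguishable [3]. In entropy collapse, the attention weights become nearly one-hot, and training stalls or becomes unstable [2]. Bao, Hataya and Karakida [1] related both to the eigenspectrum of the QK matrix. Using random-walk tokens and a piecewise linear softmax, they argued that the eigenvalues should concentrate around a non-zero mean. Their regularizer LocAteR enforces this and improves perplexity in experiments.

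Their analysis holds the QK matrix fixed. They leave open how the eigenspectrum interacts with the phases of learning, and why it affects performance. We therefore ask:

(Q1) *How long* does a spread QK-spectrum stall training?

(Q2) *Why* does a concentrated spectrum predict better, and does training find one?

Later work has explained how low entropy arises. One line shows that a large logit variance collapses the entropy [4, 5], and Giorlandino and Goldt [4] argue that escaping this state takes prohibitively long. Another shows that gradient flow polarizes a softmax trained together with its values [6]. To our knowledge, the duration of an entropy-collapse plateau has not been determined in terms of the QK-spectrum.

We compute it, including the leading constant, for a class of Gaussian token processes in high dimension (Section 3). The initial entropy is at worst polynomially small. Training makes it exponentially small, because the mean of the spectrum is learned much faster than its spread. We then turn to a noisy random walk. There we determine the risk of every QK matrix up to constants, and we prove that a small initialization concentrates the spectrum (Section 4). After comparing with earlier arguments (Section 5), we prove on the same model that LocAteR removes the plateau (Section 6). All proofs are in the appendices.

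## 2 Setup

**Notation.** The Frobenius, operator and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_{op}$ and $\|\cdot\|_*$. For a random variable, $\|\cdot\|_q$ is the $L^q$ norm. The symbol $\asymp$ means equality up to constant factors. We decompose $W\in\mathbb R^{d\times d}$ as
$$W=\tfrac{\tau}{d}I+W^\circ,\qquad \tau=\operatorname{tr}W,\qquad W^\circ=W_++W_-,$$
with $W_+$ symmetric and $W_-$ antisymmetric. For symmetric $W$, the eigenvalues have mean $\tau/d$ and variance $\|W^\circ\|_F^2/d$.

**Tokens.** Let $T\ge3$. The tokens $x_1,\dots,x_{T+1}\in\mathbb R^d$ are centered and jointly Gaussian, with $\mathbb E x_ix_j^\top=K_{ij}I$ and $K\succ0$. A common feature covariance can be removed by whitening. Losses and gradients are then taken in the whitened coordinates.

**Transformer.** We index tokens by their lag $k=0,\dots,T-1$ and absorb the temperature into the QK matrix $W$. The logits relative to the last token, the weights and the output are
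$$\omega_k=(x_{T-k}-x_T)^\top Wx_T,\qquad p_k=\frac{e^{\omega_k}}{\sum_le^{\omega_l}},\qquad a=\sum_kp_kx_{T-k}.$$
Since $\omega_0=0$, we regard $\omega=\omega^W$ as a vector in $\mathbb R^{T-1}$. For $k,l\ge1$, put
$$\Delta_k=K_{TT}-K_{T-k,T},\quad D_{kl}=\tfrac1d\mathbb E\langle x_{T-k}-x_T,\,x_{T-l}-x_T\rangle,\quad \Lambda_\pm=K_{TT}D\pm\Delta\Delta^\top .$$
Both $\Lambda_\pm$ are positive definite, because $\Lambda_-/K_{TT}$ is a conditional covariance given $x_T$. Wick's formula gives
$$\mathbb E\omega=-\tau\Delta,\qquad \operatorname{Cov}(\omega^M,\omega^W)=K_{TT}\langle M,W\rangle D+\operatorname{tr}(MW)\Delta\Delta^\top.\tag{1}$$
With $\nu_\pm=(\Lambda_\pm)_{11}$, we measure the spread of the spectrum by
$$s^2:=\operatorname{Var}\omega_1=\nu_+\big(\tau^2/d+\|W_+\|_F^2\big)+\nu_-\|W_-\|_F^2\asymp\|W\|_F^2.\tag{2}$$

**Learning task.** For a read-out $(u,v)\in\mathbb R^2$, the loss is
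$$L(W)=\tfrac1d\,\mathbb E\|x_{T+1}-ux_T-va\|^2 .$$
This is the one-layer model of [1] with scalar value and feed-forward maps. Training means $\dot W=-\nabla L(W)$, started at $W_0$. We write $R(p)$ for the loss of deterministic weights $p$, and $R_k$ for its value when all weight is on lag $k$. The expected Shannon entropy of $p$ at time $t$ is $H(t)$.

## 3 How long does entropy collapse last?

**Assumption 1 (Recency).**

1. $0<\Delta_1<\dots<\Delta_{T-1}$, and $\Delta_k^2/D_{kk}>\Delta_1^2/D_{11}$ for $k\ge2$.
2. $R_0<R_1<\dots<R_{T-1}$.
3. $\theta:=(R_1-R_0)/A<1$, where $A=v^2D_{11}$.

The first two conditions say that older tokens are less similar to the query and less predictive. Moving weight $q$ from lag 0 to lag 1 changes the loss by $A(q^2-(1-\theta)q)$. The third condition therefore says that some mixing beats copying the last token.

For example, take pure attention, $(u,v)=(0,1)$, on a stationary process with strictly decreasing autocorrelations $\rho_k$. The first two conditions hold, and $\theta=(\rho_1-\rho_2)/(1-\rho_1)$. Thus exponential and power-law correlations are covered. Section 4 gives a non-stationary example.

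Define
$$\beta=\frac{\pi\theta}{\sin\pi\theta},\qquad b=\frac1\theta-\pi\cot\pi\theta,\qquad \bar\nu(W)=\frac{\nu_+^2\|W_+\|_F^2+\nu_-^2\|W_-\|_F^2}{s^2}.$$

**Theorem 1 (Length of the plateau).** *Fix $T$, $K$ and $(u,v)$ satisfying Assumption 1, and fix $B>0$. There is $\gamma_0>0$ with the following property. Take any sequence of dimensions and initial matrices with*
$$s_0:=s(W_0)\to\infty,\qquad|\operatorname{tr}W_0|\le Bs_0,\qquad\|W_0\|_{op}\le s_0^{-14},$$
*and set*
$$t_*=\frac{\sqrt{2\pi}\,e^{\theta b}}{A\beta\theta^2\,\bar\nu(W_0)}\;s_0\,e^{\theta^2s_0^2/2}.$$
*For fixed $\gamma\in(0,\gamma_0]$ and $\varepsilon\in(0,1/2)$:*

1. *(Plateau) Uniformly on $1\le t\le(1-\varepsilon)t_*$, we have $\mathbb Ep_0\to1$ and $L\to R_0$.*
2. *(Deepening collapse) $H(0)\ge c/s_0$, whereas $H(t)\le C_\varepsilon s_0^2/t_*$ on $\varepsilon t_*\le t\le(1-\varepsilon)t_*$.*
3. *(Escape) The first time at which $L\le R_0-\gamma$ is $(1+o(1))\,t_*$.*

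No symmetry of $W_0$ is needed. If its entries are independent $\mathcal N(0,\sigma^2/d^2)$, the hypotheses hold with probability tending to one when $\sigma\to\infty$ and $d/\sigma^{30}\to\infty$. The plateau can therefore be exponential in a power of $d$. We have not optimized the exponent 14.

**Why the head is trapped.** The following picture is informal, and Appendix B makes it precise. Let $\vartheta=\tau\Delta_1/s^2$. When $\vartheta\in(0,1)$ is fixed and $s$ is large, only the last two tokens compete, and
$$L-R_0\approx A\,\frac{e^{-\vartheta^2s^2/2}}{\sqrt{2\pi}\,s}\cdot\frac{\pi(\theta-\vartheta)}{\sin\pi\vartheta}.$$
The loss can be lowered either by reducing the logit noise or by raising the trace until the last token wins despite the noise. The trace moves on a time scale shorter by a factor $d$, so the flow takes the second route. It stops in the valley $\vartheta\approx\theta$. There the softmax is unsaturated on only an exponentially small fraction of inputs, and the force that shrinks the spectrum is correspondingly small.

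**Remark 1 (Training the values).** Suppose that $u+v=K_{T,T+1}/K_{TT}$, so that the copying predictor has its optimal scale. Then Theorem 1 also holds when $u,v$ are replaced by $d\times d$ matrices that start at $uI,vI$ and follow the gradient flow together with $W$. An example is $(u,v)=(0,\rho_1)$ on the stationary processes above, when $\rho_1>0$ and $\rho_2>\rho_1^2$.

**Summary.**

> **A1: How long does a spread spectrum stall training?** Under the hypotheses of Theorem 1, the head first learns to copy the last token. It leaves that state abruptly, after a time of order $s_0e^{\theta^2s_0^2/2}$.

## 4 Why does a concentrated spectrum predict better?

For the random walk of [1], the last token is already the Bayes predictor, so attention has nothing to add. Observation noise makes averaging useful.

**Assumption 2 (Noisy random walk).** For some $\alpha\in(0,1)$, we have $x_i=\zeta_i+\alpha\sum_{j<i}\zeta_j$ with independent $\zeta_j\sim\mathcal N(0,I)$.

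Put $r=1-\alpha$. Then
$$K_{ij}=\alpha+\alpha^2(\min\{i,j\}-1)+r\mathbf 1_{i=j},\qquad \Delta_k=r+\alpha^2k,\qquad D_{kk}=\Delta_k+r.\tag{3}$$
This is a random walk observed with noise of variance $r$. The limit $\alpha=1$ is the model of [1]. The Bayes predictor has risk 1 and is the Kalman filter, here an exponential moving average [10]:
$$\hat x=\alpha\sum_{j\le T}\zeta_j=\alpha\sum_{k=0}^{T-1}r^kx_{T-k}.$$

The mean logits are affine in the lag $k\ge1$, so their softmax is geometric. Let $\tau_*=\alpha^{-2}\log(1/r)$, and let $p^*$ be the weights at $\omega=-\tau_*\Delta$. With the read-out
$$u_*=\alpha(1-e^{\tau_*r}),\qquad v_*=\alpha e^{\tau_*r}/p^*_0,$$
these weights give exactly $\hat x$. This read-out satisfies Assumption 1 (Lemma 3), so Theorem 1 applies.

To isolate the effect of $W$, we allow an arbitrary measurable read-out $\Phi$. This includes any value matrix, any feed-forward network and any normalization after the head. Define
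$$\mathcal E(W)=\inf_\Phi\tfrac1d\mathbb E\|x_{T+1}-\Phi(x_T,a)\|^2-1,\qquad \mathcal P(W)=(\operatorname{tr}W-\tau_*)^2+T\|W\|_F^2 .$$

**Theorem 2 (Risk).** *Under Assumption 2, for all $d\ge2$, $T\ge3$ and $W\in\mathbb R^{d\times d}$,*
$$\mathcal E(W)\asymp\min\{1,\mathcal P(W)\},$$
*with constants depending only on $\alpha$. If $\mathcal P(W)\le\tau_*^2/16$, the read-out $(u_*,v_*)$ attains the upper bound. For $W\ne0$ and $\xi=\max\{\operatorname{tr}W,0\}/\|W\|_F$, the best temperature gives*
$$\inf_{\lambda>0}\mathcal E(W/\lambda)\asymp\frac{T}{T+\xi^2}.$$

For symmetric $W$ with positive trace, $\xi$ is the concentration parameter of [1]. If the eigenvalues have mean $\bar w$ and variance $\operatorname{Var}(w)$, then $\xi^2=d/(1+\operatorname{Var}(w)/\bar w^2)$. A well-tuned head thus approaches the Bayes risk if and only if $\xi^2/T\to\infty$. Moreover $\xi^2\le\operatorname{rank}W$, with equality for orthogonal projections. Hence the best head of rank $k$ has excess risk of order $T/(T+k)$.

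**Theorem 3 (Learning the filter).** *Under Assumption 2, fix $T$, $\alpha$ and $B$. Let the read-out be fixed at $(u_*,v_*)$, or refit at each time by minimizing $L$ over $(u,v)$. There are $c,C>0$ such that if $d\ge C$, $|\operatorname{tr}W_0|\le B$ and $\|W_0\|_F\le c$, then for all $t\ge0$,*
$$\|W^\circ(t)\|_F\le2e^{-ct}\|W_0^\circ\|_F,\qquad L(t)-1\le C\big(e^{-ct}+1/d\big).$$

The refit version uses no knowledge of $\alpha$. By Theorem 2, no head improves on the order $1/d$.

**Summary.**

> **A2: Why does concentration help?** On the noisy random walk, the trace sets the memory of the filter, and the Frobenius norm sets the noise in its weights. No read-out can remove this noise. From a small initialization in high dimension, training contracts the spectrum to a point.

## 5 How do the results relate to earlier arguments?

**Connection to entropy collapse.** Zhai et al. [2] bound the entropy through the spectral norm of the QK matrix. Giorlandino and Goldt [4] locate the onset of collapse at initialization for long sequences. Theorem 1 follows the training trajectory, at fixed sequence length. In Varre et al. [6], low entropy comes from the joint adaptation of values and scores. Here it arises even with fixed values, and it is transient. Slow escape from a saturated softmax is also familiar in policy optimization [8, 9]. Our exponential time comes from the interaction of two spectral statistics of one matrix.

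**Connection to high-dimensional dynamics.** Xu et al. [7] prove a Gaussian limit for attention logits. They also note that direct training of the QK matrix closes on finitely many first- and second-order statistics. We use the same kind of reduction. To follow it for an exponential time in polynomial dimension, we need errors that are small relative to an exponentially small gradient (Lemma 4).

**Connection to filtering.** Attention can be constructed or modified to act as a Kalman filter [11, 12, 13]. Similarity of nearby embeddings has been proposed as a source of positional information [14], and trained QK matrices can resemble the identity [15]. Theorems 2 and 3 add a two-sided risk bound and a training guarantee for an ordinary head.

## 6 Intervening in the plateau

The LocAteR objective of [1] is
$$L(W)+\kappa_1\|W\|_F^2+\kappa_2(\operatorname{tr}W-1)^2.\tag{4}$$
Its penalty has the same form as $\mathcal P$.

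**Theorem 4 (Regularized training).** *Under Assumption 2, fix $T$, $\alpha$ and the read-out $(u_*,v_*)$. There is $C$ such that the following holds for $\kappa_1\ge C$, $\kappa_2\in(0,1]$ and $d\ge d_0(T,\alpha,\kappa_1,\kappa_2)$. From every $W_0$, the gradient flow of (4) satisfies*
$$L(t)-1\le C\kappa_2^2\qquad\text{for all }t\ge C\log\frac{2+\|W_0\|_F}{\kappa_2}.$$

For a small fixed $\kappa_2$ and the initializations of Theorem 1, the escape time falls from order $s_0e^{\theta^2s_0^2/2}$ to $O(\log s_0)$.

## 7 Conclusion and limitation

For one head on Gaussian tokens with recency, we determined how long a spread QK-spectrum stalls gradient flow. On the noisy random walk, the trace and Frobenius norm also determine the best attainable risk up to constants.

There are three main limitations. First, the dynamical results fix $T$ and use population gradient flow on the joint QK matrix. They do not cover depth, separate query and key factors, or adaptive optimizers. Second, Theorem 1 follows the flow only until the loss has dropped by a constant. We do not prove that the unregularized flow later reaches the optimum, and initializations of intermediate size remain open. Third, the tokens are Gaussian, and we have not tested the formula for $t_*$ on real data.

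## A Helper lemmas

Constants may depend on $T,K,u,v,B$, except in the proof of Theorem 2. We use Gaussian hypercontractivity [16, Chapter 5]: a polynomial $Q$ of degree at most two in Gaussian variables satisfies $\|Q\|_q\le(q-1)\|Q\|_2$ for $q\ge2$. Put
$$\Gamma(F,F')=\tfrac12\sum_{i,j}K_{ij}\langle\nabla_{x_i}F,\nabla_{x_j}F'\rangle .$$

**Lemma 1.** *Call $Q=x_i^\top Mx_j$ a form with matrix $M$.*

1. *$\|Q-\mathbb EQ\|_2\le C\|M\|_F$ and $\|Q\|_2\le C\|M\|_*$.*
2. *$\mathbb E[(Q-\mathbb EQ)F]=\mathbb E\Gamma(Q,F)$ for smooth $F$ with polynomially bounded derivatives. If $Q'$ has matrix $N$, then $\Gamma(Q,Q')$ is a combination, with bounded coefficients, of forms with matrices $MN$, $M^\top N$, $MN^\top$ and $M^\top N^\top$.*
3. *Let $Q_1,\dots,Q_j$ be Gaussian polynomials of degree at most two, and let $\Psi\in[0,1]$ have mean $\mu>0$. Then $\mathbb E[|Q_1\cdots Q_j|\Psi]\le C_j\,\mu\log^j(e/\mu)\prod_i\|Q_i\|_2$.*

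*Proof.* Part 1 is Wick's formula. Part 2 is Gaussian integration by parts and direct differentiation. For part 3, Hölder's inequality bounds the left side by $\mu^{1-1/q}\prod_i\|Q_i\|_{jq}$. Take $q=2\log(e/\mu)$ and use hypercontractivity. ∎

Let $\bar p=1-p_0$. Call a function of $\omega$ *tame* if it is a polynomial in $p_1,\dots,p_{T-1}$ with no constant term. Tame functions are $O(\bar p)$, and their derivatives are tame.

The prediction error is $y_0-\sum_{k\ge1}p_ky_k$, where $y_0=x_{T+1}-(u+v)x_T$ and $y_k=v(x_{T-k}-x_T)$. Expanding its square gives
$$L-R_0=\sum_j\mathbb E[Z_jf_j(\omega)],\qquad\|Z_j-\mathbb EZ_j\|_2\le Cd^{-1/2}.\tag{5}$$
Here each $f_j$ is tame, and each $Z_j$ is some $\langle y_k,y_l\rangle/d$. We set $f=\sum_j(\mathbb EZ_j)f_j$, so that $f(\omega)=R(p)-R_0$. Let $\phi(\tau)=R_0+f(-\tau\Delta)$ and $g_0=d^{-1}\operatorname{tr}\nabla L$. Along the flow, $\dot\tau=-d\,g_0$.

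**Lemma 2.** *For all $W$ and $d$, we have $|g_0|\le C$ and $|\langle\nabla L,W^\circ\rangle|\le C\|W^\circ\|_F^2$. With $\eta=\|W\|_F+d^{-1/2}$,*
$$g_0=\phi'(\tau)+O(\eta),\qquad\langle\nabla L,W^\circ\rangle=\big\langle\operatorname{Cov}\omega^{W^\circ},\nabla^2f(-\tau\Delta)\big\rangle+O(\eta\|W^\circ\|_F^2).$$

*Proof.* By (5), $g_0=\sum_j\mathbb E[Z_j\langle\omega^{I/d},\nabla f_j(\omega)\rangle]$. The loss is invariant under orthogonal conjugation of $W$, so its gradient at $(\tau/d)I$ is a multiple of $I$. With $W_y=(\tau/d)I+yW^\circ$, it follows that
$$\langle\nabla L(W),W^\circ\rangle=\int_0^1\sum_j\mathbb E\big[Z_j\,(\omega^{W^\circ})^\top\nabla^2f_j(\omega^{W_y})\,\omega^{W^\circ}\big]dy .$$
All derivatives of $f_j$ are bounded. In each fixed $L^q$, the deviations of $Z_j$, $\omega^{I/d}$ and $\omega^{W_y}$ from their means are $O(\eta)$, and $\omega^{W^\circ}=O(\|W^\circ\|_F)$. Hölder's inequality gives all four claims. ∎

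**Lemma 3.** *Under Assumption 2:*

1. *$p_0^*>1/2$, and $(u_*,v_*)$ satisfies Assumption 1.*
2. *For this read-out, $(\tau-\tau_*)\phi'(\tau)>0$ for $\tau\ne\tau_*$, and $\phi''(\tau_*)>0$.*
3. *Part 2 also holds for $\bar\phi(\tau)=\min_{u,v}\phi(\tau)$.*

*Proof.* Write $P_j=\sum_{k\ge j}p_k$. By (3),
$$R(p)=1+v_*^2\Big[\alpha^2\sum_{j\ge1}(P_j-P_j^*)^2+r\|p-p^*\|^2\Big].\tag{6}$$

*Part 1.* Since $\tau_*\ge1/\alpha$, we have $P_1^*/p_0^*\le(r/\alpha)e^{-r/\alpha}<1$. Hence
$$R_k-R_{k-1}=v_*^2\big[\alpha^2(1-2P_k^*)+2r(p^*_{k-1}-p^*_k)\big]$$
lies strictly between $0$ and $v_*^2(\alpha^2+2r)=A$. The first condition of Assumption 1 follows from (3).

*Part 2.* Set $\Delta_0=0$. Along $p_k\propto e^{-\tau\Delta_k}$, each $P_j$ has a negative derivative. So the first sum in (6) has both stated properties. For the second, let $\mu(\tau)=-\sum_kp_k\Delta_k$, which is increasing. Then
$$\tfrac12\tfrac{d}{d\tau}\|p-p^*\|^2=\langle p,p^*\rangle\big(\mu(2\tau)-\mu(\tau+\tau_*)\big)+\langle p,p-p^*\rangle\big(\mu(2\tau)-\mu(\tau)\big).$$
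The sequence $p_k$ is monotone, and $p,p^*$ are stochastically ordered. Thus $\langle p,p-p^*\rangle$ has the sign of $\tau(\tau-\tau_*)$. Each term on the right therefore vanishes or has the sign of $\tau-\tau_*$.

*Part 3.* Work in one coordinate, and put $y=e^{-\alpha^2\tau}$. The read-out regresses on $x_T$ and
$$X=\sum_{k\ge1}y^{k-1}x_{T-k}=\sum_{j=0}^{T-2}c_j\zeta_{T-1-j},\qquad c_j=y^j+\alpha\sum_{i<j}y^i=1+(y-r)\sum_{i<j}y^i.$$
Let $X'=\alpha\sum_{j<T}\zeta_j$. Then $x_T=X'+\zeta_T$ and $\hat x=rX'+\alpha x_T$. Gaussian conditioning gives
$$\bar\phi=1+\frac{r^2V}{1+V},\qquad V=\operatorname{Var}(X'\mid X)=\alpha^2(T-1)\frac{\operatorname{cv}(c)^2}{1+\operatorname{cv}(c)^2},$$
where $\operatorname{cv}$ is the standard deviation of a sequence divided by its mean.

For a positive non-constant sequence, $\partial_y\operatorname{cv}(c)$ has the sign of the covariance of $c_j$ and $\partial_y\log c_j$ under weights proportional to $c_j$. There are three cases.

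- If $y>r$, the increment $c_{j+1}-c_j=(y-r)y^j$ is positive. Its logarithmic derivative exceeds $j/y\ge\partial_y\log c_j$. Both sequences therefore increase in $j$, and $\partial_y\operatorname{cv}(c)>0$.
- If $y<r$, then $(1-y)c_j=\alpha+(r-y)y^j$. Hence $\operatorname{cv}(c)=\operatorname{cv}((y^j)_j)\,\chi/(\alpha+\chi)$ with $\chi=\frac{r-y}{1-y}\cdot\frac{1-y^{T-1}}{T-1}$. Both factors have negative derivatives.
- Near $y=r$, we have $\operatorname{cv}(c)\asymp|y-r|$ because $T\ge3$. This gives $\bar\phi''(\tau_*)>0$. ∎

## B Omitted derivations

This appendix uses the hypotheses of Theorem 1, with $n=s_0^2$ large. Since $n\asymp\|W_0\|_F^2\le dn^{-14}$, we have $d\ge cn^{15}$. For a matrix $W$, put
$$m=\tau\Delta_1,\quad z=\frac ms,\quad\vartheta=\frac m{s^2},\quad\delta=m-\theta s^2-b,\quad\psi=\frac{e^{-z^2/2}}{\sqrt{2\pi}\,s}.$$
For a large constant $s_1$, chosen in Lemma 5, define
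$$\Omega=\{W:\ \|W\|_{op}\le n^{-4},\ \ s_1\le s\le s_0+1,\ \ z\ge-B\Delta_1-1,\ \ \delta\le1\}.$$
On $\Omega$, we have $|\tau|\le Cs^2$ and $\vartheta\le(1+\theta)/2$.

Let $G$ be an independent Gaussian vector with the mean and covariance of $\omega$, and let $U=\mathbb E\bar p(G)$. With $S(x)=1/(1+e^{-x})$, we have $\bar p\ge S(\omega_1)$. Writing $z_+=\max\{z,0\}$, we get
$$U\ge\tfrac12\mathbb P(G_1>0)\ge c(1+z_+)^{-1}e^{-z_+^2/2}.\tag{7}$$
In particular, $\log(e/U)\le Cn$ on $\Omega$.

### B.1 QK-gradient

The comparison below uses the standard Gaussian interpolation of Malliavin–Stein theory [17].

**Lemma 4.** *On $\Omega$, every fixed tame $\varphi$ satisfies $\mathbb E\varphi(\omega)=\mathbb E\varphi(G)+O(n^{-5/2}U)$. Moreover,*
$$\nabla L=g_0I+g_+W_++g_-W_-+E,$$
*where $\operatorname{tr}E=0$, $\|E\|_F\le Cn^{-3}U$ and $\|E\|_{op}\le Cn^{-11/2}U$. Up to errors $O(n^{-5/2}U)$,*
$$L-R_0=\mathbb Ef(G),\qquad g_0=-\mathbb E\langle\Delta,\nabla f(G)\rangle,\qquad g_\pm=\mathbb E\langle\Lambda_\pm,\nabla^2f(G)\rangle .$$

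*Proof.* Let $\omega(y)=\mathbb E\omega+\sqrt y\,(\omega-\mathbb E\omega)+\sqrt{1-y}\,(G-\mathbb EG)$ and $U_y=\mathbb E\bar p(\omega(y))$. By Lemma 1(2),
$$\tfrac d{dy}\mathbb E\varphi(\omega(y))=\tfrac12\mathbb E\big\langle\Gamma(\omega,\omega)-\operatorname{Cov}\omega,\ \nabla^2\varphi(\omega(y))\big\rangle .$$
The first matrix is centered. Its entries have $L^2$ norm at most $C\|W\|_{op}\|W\|_F\le Cn^{-7/2}$. By Lemma 1(3), the derivative is $O(n^{-7/2}U_y\log(e/U_y))$.

Taking $\varphi=\bar p$ gives $|\frac d{dy}\log\log(e/U_y)|\le Cn^{-7/2}$. So $\log(e/U_y)\le Cn$ for all $y$, and then $U_y=(1+O(n^{-5/2}))U$. Integrating the derivative for general $\varphi$ proves the first claim.

By (5), $\langle\nabla L,M\rangle=\sum_j\mathbb E[Z_j\langle\omega^M,\nabla f_j(\omega)\rangle]$. In $L$ and $g_0$, replace $Z_j$ and $\omega^{I/d}$ by their means. By Lemma 1(3), this costs $O(n^2d^{-1/2}U)=O(n^{-11/2}U)$, which proves their formulas.

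For traceless $M$, replacing $Z_j$ costs $O(n^{-11/2}U\|M\|_F)$. Since $\omega^M$ is centered, what remains is
$$\mathbb E\langle\omega^M,\nabla f(\omega)\rangle=\mathbb E\langle\Gamma(\omega^M,\omega),\nabla^2f(\omega)\rangle .$$
By (1), the mean of $\Gamma(\omega^M,\omega)$ is $\langle M,W_+\rangle\Lambda_++\langle M,W_-\rangle\Lambda_-$. This yields the terms $g_\pm:=\mathbb E\langle\Lambda_\pm,\nabla^2f(\omega)\rangle$.

We bound the contribution of the centered part in two ways. Directly, it is $O(nU\|W\|_{op}\|M\|_F)$. Alternatively, integrate by parts once more. This produces third derivatives of $f$ multiplied by forms whose matrices contain one factor $M$ and two factors $W$. Hence it is also $O(nU\|W\|_{op}^2\|M\|_*)$.

The first bound controls $\|E\|_F$. For $\|E\|_{op}$, apply the second to the traceless part of a rank-one matrix of unit norm, whose nuclear norm is at most 2. ∎

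### B.2 Order evaluation of the QK-gradient

**Lemma 5.** *If $s_1$ is a sufficiently large constant, the following hold on $\Omega$ for large $n$.*

1. *If $\delta\le-1/s$, then $g_0\le-cU/s^4$. If $|z|\le B\Delta_1+1$, then $g_0\le-c/s$.*
2. *If $z\ge0$, then $U\le Ce^{-z^2/2}$.*
3. *If $|\delta|\le1/s$, then*
$$\begin{aligned}U\asymp\psi&=\frac{e^{-\theta b-\theta^2s^2/2}}{\sqrt{2\pi}\,s}\big(1+O(s^{-1})\big),& g_0&=A\beta\Delta_1\frac{\psi}{s^2}\big(\delta+O(s^{-2})\big),\\ g_\pm&=A\beta\nu_\pm\frac{\psi}{s^2}\big(1+O(s^{-1})\big),& L-R_0&=-\frac{A\beta}{\theta^2}\frac{\psi}{s^2}\big(1+O(s^{-1})\big).\end{aligned}$$

*Proof.* Since $s^2\le2n$, the errors in Lemma 4 are absorbed in each estimate. It suffices to treat the Gaussian expressions.

The matrix $\Sigma=\operatorname{Cov}(G)/s^2$ ranges over a compact set of positive definite matrices. Put $N=-\Delta^\top\Sigma^{-1}(G-\mathbb EG)/s$. Integration by parts gives
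$$-\mathbb E\langle\Delta,\nabla\varphi(G)\rangle=s^{-1}\mathbb E[N\varphi(G)].\tag{8}$$

*Bounded $z$.* Let $s\to\infty$ while $z$ and $\Sigma$ converge. By dominated convergence, $\mathbb E[Nf(G)]\to\mathbb E[NR_{k^*}]$. Here $k^*$ is the maximizing lag for the limit of $(0,G/s)$.

Condition on the part of this Gaussian vector that is independent of $N$. Increasing $N$ moves the vector along $-\Delta$, so $k^*$ decreases from $T-1$ to $0$. Thus $R_{k^*}$ is a non-increasing, non-constant function of $N$, and $\mathbb E[NR_{k^*}]<0$. By compactness, for every fixed $z_0$ we have $g_0\le-c/s$ on $|z|\le z_0$, once $s_1$ is large.

*Reduction to two tokens.* Now let $z\ge0$. Put $h=S^2-(1-\theta)S$ and $\tilde p=\sum_{k\ge2}p_k$. Since $p_1=S(\omega_1)(1-\tilde p)$, we can write
$$f(\omega)=Ah(\omega_1)+\tilde f(\omega),$$
where $\tilde f$ and its derivatives are $O(\tilde p)$. The exponent $\vartheta_k=\vartheta\Delta_1/\Delta_k$ lies in $[0,1]$. Hence
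$$\mathbb Ep_k(G)\le\mathbb Ee^{\vartheta_kG_k}=\exp\Big(-z^2+\frac{z^2}2\cdot\frac{\operatorname{Var}(G_k)/\Delta_k^2}{\operatorname{Var}(G_1)/\Delta_1^2}\Big).$$
By (1), $\operatorname{Var}(G_k)/\Delta_k^2=K_{TT}\|W\|_F^2D_{kk}/\Delta_k^2+\operatorname{tr}W^2$. Assumption 1 therefore bounds the ratio by $1-c$ for $k\ge2$. This proves part 2 and gives $\mathbb E\tilde p(G)\le Ce^{-(1/2+c)z^2}$. By (8) and Lemma 1(3), after decreasing $c$,
$$g_0=-A\Delta_1\mathbb Eh'(G_1)+O(\psi e^{-cz^2}).\tag{9}$$

*The two-token integral.* Since $G_1\sim\mathcal N(-m,s^2)$,
$$\mathbb E\varphi(G_1)=\psi\int\varphi(x)e^{-\vartheta x-x^2/(2s^2)}dx.\tag{10}$$
Substituting $q=S(x)$ gives a beta integral:
$$J(\vartheta):=\int h'(x)e^{-\vartheta x}dx=\int_0^1(2q-1+\theta)\Big(\frac{1-q}q\Big)^{\vartheta}dq=\beta(\vartheta)(\theta-\vartheta).$$
Here $\beta(\vartheta)=\pi\vartheta/\sin\pi\vartheta$, so that $\beta(\theta)=\beta$ and $\beta'(\theta)=b\beta$.

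As $|h'(x)|\le Ce^{-|x|}$, we may expand (10) uniformly on $0\le\vartheta\le(1+\theta)/2$. We use $J''(\vartheta)=-2\beta(\vartheta)(b+O(|\vartheta-\theta|))$ and $\vartheta-\theta=(b+\delta)/s^2$ to obtain
$$\mathbb Eh'(G_1)=\psi\Big[J(\vartheta)-\frac{J''(\vartheta)}{2s^2}+O(s^{-4})\Big]=-\frac{\psi\beta(\vartheta)}{s^2}\Big[\delta+O\Big(\frac{1+|\delta|}{s^2}\Big)\Big].\tag{11}$$

Suppose $\delta\le-1/s$ and $z\ge z_0$. If $\vartheta\le\theta/2$, then $|\delta|/s^2\ge\theta/2$. The main term of (9) then dominates, provided $z_0\ge B\Delta_1+1$ is a large constant. If $\vartheta>\theta/2$, then $z^2\ge cs^2$, and the main term dominates once $s_1$ is large. In both cases $g_0\le-c\psi/s^3\le-cU/s^4$, by part 2. Together with the bounded case, this proves part 1.

*The valley.* Let $|\delta|\le1/s$. Then $\vartheta=\theta+O(s^{-2})$, and all contributions of $\tilde p$ are $O(\psi e^{-cs^2})$. The formula for $\psi$ follows by substitution, and $U\asymp\psi$ follows from (10) with $\varphi=S$. Equations (9) and (11) give $g_0$. They also give $\mathbb Eh'(G_1)=O(\psi/s^3)$.

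Differentiating $J(\vartheta)$ and $\int he^{-\vartheta x}dx=J(\vartheta)/\vartheta$, and using (10), we find
$$\mathbb E[G_1h'(G_1)]=\psi\big(\beta+O(s^{-2})\big),\qquad\mathbb E[G_1h(G_1)]=\psi\big(\beta/\theta+O(s^{-2})\big).$$
Finally, $\mathbb E\varphi'(G_1)=\vartheta\,\mathbb E\varphi(G_1)+s^{-2}\mathbb E[G_1\varphi(G_1)]$. Taking $\varphi=h'$ gives $g_\pm$, and taking $\varphi=h$ gives $L-R_0$. ∎

## C Proofs

### Proof of Theorem 1

Initially $W_0$ lies in the interior of $\Omega$, and $\delta<-1/s$. While the flow stays in $\Omega$, Lemma 4 gives $\dot W_\pm=-g_\pm W_\pm-E_\pm$. By (2),
$$\tfrac d{dt}s^2=-2\nu_+\tau g_0-2\sum_\pm\nu_\pm\big(g_\pm\|W_\pm\|_F^2+\langle E,W_\pm\rangle\big).\tag{12}$$

*Step 1: the trace reaches the valley.* While $\delta\le-1/s$, Lemma 5(1) gives $\dot\tau\ge cdU/n^2$. Since $|\tau|\le Cn$, in this phase
$$\int U\,dt\le Cn^3/d.\tag{13}$$
Also $|g_0|+|g_\pm|\le CU$. So $s^2$ and $\|W_\pm\|_F^2$ change by $O(n^4/d)=o(1)$, and $\|W\|_{op}$ stays $O(n^{-7})$. As $\tau$ increases, the lower bound on $z$ persists. Hence the flow cannot leave $\Omega$ in this phase.

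Here $z\le\theta s+b/s$, so (7) gives $U\ge c/t_*$. By (13), the flow reaches $\delta=-1/s$ at a time $t_1=o(t_*)$.

*Step 2: the flow stays in the valley.* When $|\delta|\le1/s$, equation (12) and Lemma 5(3) give
$$\tfrac d{dt}s^2=-2A\beta\,\bar\nu(W)\,\psi\,\big(1+O(s^{-1})\big).\tag{14}$$
We have $\bar\nu\asymp1$ because $\tau^2/d=o(1)$. Thus $s$ decreases, and $\int U\,dt\le Cn$.

Next, $\dot\delta=-d\Delta_1g_0-\theta\frac d{dt}s^2$. At $\delta=\pm1/s$, the first term points inward and has size at least $cd\psi/s^3$. The second term and the speed of the boundary are $O(\psi)$. So the flow cannot cross this boundary.

Since $g_\pm>0$,
$$\|W_\pm(t)\|_{op}\le\|W_\pm(t_1)\|_{op}+\int\|E\|_{op}\,dt=O(n^{-9/2}).$$
Also $|\tau|/d=O(n^{-14})$. Hence $\|W\|_{op}<n^{-4}$. The flow therefore remains in $\Omega$ and in the valley until a finite time $t_2$ at which $s=s_1$.

*Step 3: integrating the time.* During Step 2, each $\|W_\pm\|_F^2$ increases by at most $C\sqrt n\int\|E\|_F\,dt=o(1)$. So while $s^2\ge n-\sqrt n$, both are within $O(\sqrt n)$ of their initial values. In that range $\bar\nu(W)=\bar\nu(W_0)+o(1)$. By (14), the remaining range $s^2\le n-\sqrt n$ takes time $o(t_*)$.

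Consequently, the time in this phase at which $s^2=n-y$ is
$$\int_{n-y}^{n}\frac{\sqrt{2\pi w}\;e^{\theta b+\theta^2w/2}}{2A\beta\,\bar\nu(W_0)}\,dw+o(t_*)=\big(1-e^{-\theta^2y/2}+o(1)\big)t_*,\tag{15}$$
uniformly in $y$. In particular, $t_2=(1+o(1))t_*$. On $[t_1,(1-\varepsilon)t_*]$ we have $y\le C_\varepsilon$, and hence $U\le C_\varepsilon/t_*$.

*Step 4: the three claims.* If $t_1>1$, then (13) gives a time $t'\le1$ with $U(t')\to0$. By (7), $z(t')\to\infty$. In Step 1, $\tau$ increases and $s\sim s_0$. So $z\to\infty$ uniformly on $[1,t_1]$, and $U\to0$ there by Lemma 5(2). With Step 3, $U\to0$ uniformly on $[1,(1-\varepsilon)t_*]$. Lemma 4 now gives claim 1.

The entropy of $p$ is at most $C\bar p\log(e/\bar p)$. Jensen's inequality and $U\le C_\varepsilon/t_*$ give the upper bound in claim 2. The entropy is also at least $1-\|p\|^2$, and the softmax Jacobian gives $\|\nabla f\|\le C(1-\|p\|^2)$. By Lemmas 4 and 5(1), $H(0)\ge c|\mathbb E\langle\Delta,\nabla f(\omega)\rangle|\ge c/s_0$.

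At $s=s_1$, Lemma 5(3) gives $L(t_2)\le R_0-\gamma_0$ for a constant $\gamma_0>0$. Since $L$ is non-increasing, claim 1 and $t_2\sim t_*$ imply claim 3. ∎

### Proof of Remark 1

Let $\mathsf U,\mathsf V$ be the read-out matrices, and let $\varrho=\|(\mathsf U-uI,\mathsf V-vI)\|_F$. Add the condition $\varrho\le1$ to $\Omega$. Now $y_0=x_{T+1}-(\mathsf U+\mathsf V)x_T$ and $y_k=\mathsf V(x_{T-k}-x_T)$. Each $Z_j$ is still a quadratic form within $O(d^{-1/2})$ of its original mean in $L^2$. This is all that Lemma 4 uses about $Z_j$.

The term $R_0$ in (5) becomes
$$R_0+\tfrac{K_{TT}}d\|\mathsf U+\mathsf V-(u+v)I\|_F^2=R_0+O(1/d).$$
It is convex and minimal at the initial read-out, so its gradient cannot increase $\varrho$. By Lemma 1(3), the rest of the read-out gradient has Frobenius norm $O(nd^{-1/2}U)$. Since $\int U\,dt\le Cn$, we get $\varrho=O(n^2d^{-1/2})=o(1)$. The preceding proof therefore applies, with an $o(1)$ shift of the loss. ∎

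### Proof of Theorem 2

Constants in this proof depend only on $\alpha$.

*Lower bound.* Choose an orthonormal basis, measurably in $x_T$, whose first vector spans a line containing $Wx_T$. Condition on $x_T$ and on the first coordinates of $x_1,\dots,x_{T-1}$. This determines $p$.

The other $d-1$ coordinate sequences are conditionally independent and Gaussian. Their covariance is a Schur complement of $(K_{ij})_{i,j\le T}\succeq rI$, so it is at least $rI$. In each such coordinate, $a$ reveals one linear functional. Even a read-out given all this information has squared error for $\hat x$, in that coordinate, at least
$$r\min_{w\in\mathbb R}\sum_{k=1}^2(\alpha r^k-wp_k)^2\ge c\min\{1,Y^2\},\qquad Y=\omega_2-\omega_1-\log r.$$
The inequality holds because the minimum is a constant times the squared sine of the angle between $(1,r)$ and $(1,re^Y)$.

By (1) and (3), $\mathbb EY=-\alpha^2(\tau-\tau_*)$ and
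$$\operatorname{Var}Y=(1+r^2)K_{TT}\|W\|_F^2+\alpha^4\operatorname{tr}W^2\ge\alpha^2(T-1)\|W\|_F^2.$$
So $\mathbb EY^2\ge c\mathcal P$. Hypercontractivity and the Paley–Zygmund inequality give $\mathbb P(Y^2\ge\mathbb EY^2/2)\ge1/324$. Hence $\mathcal E\ge c\min\{1,\mathcal P\}$.

*Upper bound.* The read-out $\Phi=x_T$ gives $\mathcal E\le r^2$. So assume $\mathcal P\le\tau_*^2/16$, and put $Y_k=\omega_k+\tau_*\Delta_k$. By (1) and (3),
$$|\mathbb EY_k|\le\Delta_k\sqrt{\mathcal P}\le\tau_*\Delta_k/4,\qquad\operatorname{Var}Y_k\le Ck\mathcal P.$$
Hypercontractivity gives $\|Y_k\|_{12}\le Ck\sqrt{\mathcal P}$. With Markov's inequality for the 72nd moment, it also gives $\mathbb P(|Y_k|>\tau_*\Delta_k/2)\le Ck^{-36}$.

For $y\in[0,1]$, let $p(y)$ be the weights with logits $-\tau_*\Delta_k+yY_k$. Outside the event above, $p_k(y)\le r^{k/2}$. Hence $\|p_k(y)\|_{12}\le Ck^{-3}$. Since $\partial_yp_k=p_k(Y_k-\sum_{j\ge1}p_jY_j)$, Hölder's inequality yields
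$$\|p_k-p_k^*\|_4\le Ck^{-2}\sqrt{\mathcal P}.$$

Finally,
$$u_*x_T+v_*a-\hat x=v_*\sum_{k\ge1}(p_k-p_k^*)(x_{T-k}-x_T).$$
By Lemma 3(1), $v_*\le2\alpha e^{\tau_*r}$. The length of $x_{T-k}-x_T$ has $L^4$ norm $O(\sqrt{kd})$. Summing $k^{-3/2}$ bounds the $L^2$ norm of the display by $C\sqrt{d\mathcal P}$, as required.

The last claim follows from $\inf_{\lambda>0}\mathcal P(W/\lambda)=\tau_*^2T/(T+\xi^2)$. ∎

### Proof of Theorem 3

We work while $|\tau-\tau_*|\le B+\tau_*+1$ and $\eta=\|W\|_F+d^{-1/2}\le\eta_0$, for a small constant $\eta_0$.

In the refit case, the normal equations are within $O(\eta)$ of those for the logits $-\tau\Delta$, which are uniformly non-singular on this range. So the fitted read-out is within $O(\eta)$ of a smooth function of $\tau$ that equals $(u_*,v_*)$ at $\tau_*$. Lemma 2 is uniform over bounded read-outs. By the envelope theorem, it gives $g_0=\bar\phi'(\tau)+O(\eta)$.

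For the read-out $(u_*,v_*)$, equation (6) and the invertibility of the softmax Jacobian give $\nabla^2f(-\tau_*\Delta)\succ0$. Also $\operatorname{Cov}\omega^{W^\circ}\succeq c\|W^\circ\|_F^2I$. In both cases, Lemmas 2 and 3 therefore give, for some $c_1>0$,
$$\tfrac d{dt}|\tau-\tau_*|\le-d\big(c|\tau-\tau_*|-C\eta\big),\qquad\tfrac d{dt}\|W^\circ\|_F\le-\big(2c_1-C|\tau-\tau_*|-C\eta\big)\|W^\circ\|_F.$$
The first inequality yields $|\tau-\tau_*|\le(B+\tau_*)e^{-cdt}+C\eta_0$. For small $\eta_0$, the second then yields $\|W^\circ\|_F\le e^{C/d-c_1t}\|W_0^\circ\|_F$.

We have $\eta\le\|W^\circ\|_F+(1+|\tau|)d^{-1/2}$. So both working conditions persist when $\|W_0\|_F$ is small and $d$ is large. It follows that $\eta\le C(e^{-c_1t}+d^{-1/2})$, and the first inequality gives the same bound for $|\tau-\tau_*|$.

At fixed $T$, the loss with read-out $(u_*,v_*)$ is bounded. Theorem 2 thus gives $L-1\le C\mathcal P$ for every $W$. Refitting only lowers the loss, so the risk bound follows in both cases. ∎

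### Proof of Theorem 4

For large $\kappa_1$, Lemma 2 gives $\|W^\circ(t)\|_F\le e^{-t}\|W_0\|_F$. The trace obeys
$$\dot\tau=-d\big[g_0+2\kappa_2(\tau-1)\big]-2\kappa_1\tau .$$
Since $|g_0|\le C$, we get $|\tau(t)|\le C/\kappa_2+\sqrt d\,\|W_0\|_Fe^{-2d\kappa_2t}$.

Let $t_0=1+\log((2+\|W_0\|_F)/\kappa_2)$. For $d\ge d_0$ and $t\ge t_0$, these bounds give $|\tau|\le C/\kappa_2$, $\eta\le2\kappa_2$ and $\kappa_1|\tau|/d\le\kappa_2$. By Lemma 2,
$$\dot\tau=-d\big[\phi'(\tau)+2\kappa_2(\tau-\tau_*)+\mathrm{err}\big],\qquad|\mathrm{err}|\le C_1\kappa_2.$$

By Lemma 3(2), the first two terms have the sign of $\tau-\tau_*$. If $|\tau-\tau_*|\ge C_1+1$, the second has size at least $(C_1+1)\kappa_2$. On the remaining compact interval, the first has that size whenever $|\tau-\tau_*|\ge C_2\kappa_2$, for a large constant $C_2$.

Hence $\tau$ moves toward $\tau_*$ at speed at least $d\kappa_2$ whenever $|\tau-\tau_*|\ge C_2\kappa_2$. For large $d$, it enters this neighborhood by time $t_0+1$ and stays there. From then on, $L-1\le C\mathcal P\le C\kappa_2^2$. ∎
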